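# A large-step method of centers with a doubly logarithmic iteration bound for a class of smooth convex programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with $n$ constraints whose functions satisfy the Relative Lipschitz Condition, with constant $M$, in the norm induced by the linear constraints. We give a method that finds a strictly feasible $\epsilon$-optimal solution in $O(n^3\ln^2(n(1+M)L))$ Newton steps. Here $2^L$ bounds $1/\epsilon$, the size of the feasible region, and the data at a given strictly feasible point. The accuracy thus enters through $(\ln|\ln\epsilon|)^2$ instead of $|\ln\epsilon|$, without any strong convexity or nondegeneracy assumption. The bound counts Newton steps and function evaluations. It does not include the cost of a combinatorial rule that selects starting points.

We also determine when such a bound is possible. Fix a bounded, strictly feasible region given by convex quadratic inequalities, and let $M$ exceed an absolute constant. If the region is a polyhedron, the worst-case number of evaluations needed to minimize an objective satisfying the Relative Lipschitz Condition is between orders $\ln|\ln\epsilon|$ and $(\ln|\ln\epsilon|)^2$. For every other such region it is of exact order $|\ln\epsilon|$.

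**Key words.** convex programming, method of centers, Newton method, Relative Lipschitz Condition, evaluation complexity

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction

Den Hertog, Roos, and Terlaky [7] analyzed a large-step method of centers for convex programs satisfying Jarre's Relative Lipschitz Condition [8]. They obtained the iteration bounds $O((1+M^2)\sqrt n|\ln\epsilon|)$ for small updates and $O((1+M^2)n|\ln\epsilon|)$ for large updates, and suggested that these may be very pessimistic. This leaves open how many steps the class really requires.

To our knowledge, all later bounds for the class remain linear in $|\ln\epsilon|$. Self-concordance [6], [11] improves the dependence on $M$. The method of centers of gravity needs $O(m|\ln\epsilon|)$ evaluations in dimension $m$, which is optimal for general convex functions [10]. Doubly logarithmic bounds are known for unconstrained strongly convex problems [2] and for a quadratic function on a ball [15]. Superlinear convergence near degenerate solutions [14] is a local property and needs second-order conditions. For linear programming a strongly polynomial algorithm has recently been announced; see [16] and its references. Our concern is with nonlinear functions that are known only through evaluations.

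We show that the answer depends on the curvature of the constraints that define the norm in the condition. If only linear constraints enter the norm, then $O(n^3\ln^2(n(1+M)L))$ Newton steps suffice, with $L$ as in the abstract. This covers the linearly constrained problems of [7], when $M$ does not depend on the objective bound used there, and it allows nonlinear constraints as well. The dependence on both $|\ln\epsilon|$ and $M$ improves exponentially. On the other hand, for $M$ above an absolute constant, the factor $|\ln\epsilon|$ of [7] is optimal on every nonpolyhedral region defined by convex quadratic inequalities.

The new bound cannot be reached by following the central path, which may take exponentially many steps for linear programs with $\ln L=O(n)$ [1]. Our method instead guesses the slacks and multipliers of one center, near the end of the path, to a modest relative accuracy. It tests the guess by following a short auxiliary path. The main lemma says that this path is almost stationary outside $O(n)$ places, so that the logarithm of its parameter can be advanced in geometrically growing steps. A test either solves the problem or refutes a fraction $1/(n+1)$ of the remaining guesses.

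Several ingredients come from earlier work. Cutting at centerpoints of a general measure is studied by Basu and Oertel [3]. Chen, Li, and Yannakakis [4] use a similar search, efficient in queries but not in time, for contractions. Extracting scaling information from a failed local computation is the idea of Chubanov's method [5]. Proximal terms in the multipliers appear in [14]. Our Newton estimates are of the kind given by Nemirovski [9] for convex–concave functions. The main lemma is a nonlinear analogue of the division of the central path into few curved and straight parts by Vavasis and Ye [13].

Section 2 states the assumptions and §3 the algorithm. The lemmas of §4 lead to the iteration bound in §5. Section 6 contains the lower bounds.

## 2. Preliminaries

We consider the problem

$$\text{(CP)}\qquad z^*=\inf\{f_0(y):y\in\mathcal F'\},\qquad \mathcal F'=\{y\in\mathbb R^m: f_i(y)<0,\ 1\le i\le n\},$$

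where all functions are convex and twice continuously differentiable. (Our $f_0$ is the negative of the objective in [7].) The closure of $\mathcal F'$ is $\mathcal F$. We write $|\cdot|$ for the Euclidean norm and the spectral norm, and $e$ for the vector of ones. Vectors are divided componentwise.

Let $H=H(y)$ be the Hessian of $-\sum_{i=1}^n\ln(-f_i(y))$, and let $\|h\|_H^2=h^THh$. A function $f$ satisfies the *Relative Lipschitz Condition* if

$$|v^T(\nabla^2f(y+h)-\nabla^2f(y))v|\le M\|h\|_H\,v^T\nabla^2f(y)v\tag{1}$$

for all $v$ and all $y,y+h\in\mathcal F'$. In [7], $H$ contains a further positive semidefinite term, which depends on a bound for the optimal value and vanishes as this bound is relaxed. So (1) is the condition of [7] with the same $M$ for every such bound.

In §§2–5 we use a local version that involves only the linear constraints. Let $f_1,\dots,f_k$ be affine, and put

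$$\mathcal P=\{y:f_i(y)<0,\ 1\le i\le k\},\qquad \|h\|_y^2=\sum_{i=1}^k\Big(\frac{\nabla f_i^Th}{f_i(y)}\Big)^2.$$

**Assumption A.** All $f_i$, $0\le i\le n$, are convex and twice continuously differentiable on $\mathcal P$. They satisfy (1), with $\|h\|_y$ in place of $\|h\|_H$, whenever $y\in\mathcal P$ and $\|h\|_y\le 1/(10(1+M))$.

The assumption is preserved under nonnegative combinations. It holds for convex quadratic functions. It also holds for the functions $s\ln s$, $-\ln s$, and convex powers of the slack $s$ of a linear constraint.

**Assumption B.** We have $0\in\mathcal F'$ and $f_n(y)=|y|^2+f_n(0)$. An integer $L\ge2$ is given such that $2^L$ bounds the numbers

$$1/\epsilon,\quad n,\quad 1+M,\quad |f_i(0)|^{\pm1}\ \ (i\ge1),\quad |\nabla f_i(0)|,\ |\nabla^2f_i(0)|\ \ (i\ge0).$$

For a bounded region with a known strictly feasible point, this is arranged by a translation and by adding a redundant ball. We put

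$$\ell=\ln(n(1+M)L),\qquad \mu=2^{-L}/(4n),\qquad\kappa=20(1+M).$$

The *target center* $y^*$ is the minimizer of $f_0/\mu-\sum_{i=1}^n\ln(-f_i)$. With $u_i^*=-\mu/f_i(y^*)$, it also minimizes $f_0+\sum_{i=1}^n u_i^*f_i$. Hence

$$f_0(y^*)-z^*\le n\mu,\qquad \sum_{i=1}^n u_i^*|f_i(0)|\le f_0(0)-f_0(y^*)+n\mu\le 2^{2L}+1.\tag{2}$$

So $u_i^*\le2^{4L}$. Convexity gives $-f_i(y^*)\le2^{3L}$. Since $\mu\ge2^{-3L}$, all these slacks and multipliers lie in $[2^{-7L},2^{7L}]$.

Our variables are $w=(y,u)$, where $u=(u_{k+1},\dots,u_n)$. Define the affine map

$$x(w)=(-f_1(y),\dots,-f_k(y),u_{k+1},\dots,u_n)\in\mathbb R^n,$$

and let $B$ be its linear part. On $\Omega=\{w:x(w)>0\}$ define

$$G(w)=\frac{\kappa^2}{\mu}\begin{pmatrix}\nabla f_0(y)+\sum_{i>k}u_i\nabla f_i(y)\\ (-f_i(y))_{i>k}\end{pmatrix}-\kappa^2B^T\frac e{x(w)}.$$

Its Jacobian is

$$J=\frac{\kappa^2}{\mu}\begin{pmatrix}Q&D^T\\-D&0\end{pmatrix}+\kappa^2B^TX^{-2}B,$$

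where $X=\operatorname{diag}(x(w))$, $Q=\nabla^2f_0+\sum_{i>k}u_i\nabla^2f_i$, and $D$ has rows $\nabla f_i^T$, $i>k$. The symmetric part $S$ of $J$ is block diagonal. It is positive definite because $Q\succeq2u_nI$. Thus $G$ is strictly monotone, and its only zero is $w^*=(y^*,(u_i^*)_{i>k})$. We write $x^*=x(w^*)$.

A *trial point* is a vector $\bar x>0$, regarded as a guess for $x^*$. Given $\bar x$ and $0<t\le1$, put

$$b(w)=\kappa\Big(\frac{x(w)}{\bar x}-e\Big),\qquad C=\kappa\operatorname{diag}(\bar x)^{-1}B,\qquad G_t(w)=tG(w)+C^Tb(w).$$

The zeros of the strictly monotone maps $G_t$ form the *auxiliary path*. With $K=tJ+C^TC$, the Jacobian of $G_t$, we define

$$\|d\|^2=d^TKd,\qquad p=-K^{-1}G_t(w),\qquad v=K^{-1}C^Tb(w),\qquad \delta=(\|p\|^2+\|v\|^2)^{1/2}.$$

All these depend on $(t,w)$. The vector $p$ is the Newton direction. On the auxiliary path, $v$ is the velocity with respect to $\ln t$.

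If $|d^Tg|\le\alpha\|d\|$ for all $d$, then $\|K^{-1}g\|\le\alpha$, as is seen by taking $d=K^{-1}g$. In particular,

$$|Cd|\le\|d\|,\qquad \|K^{-1}C^Ta\|\le|a|,\qquad\|v\|\le|b(w)|.\tag{3}$$

## 3. The algorithm

Let $r=c_0/n^2$, where $c_0>0$ is a sufficiently small absolute constant. Let $\eta$ be the largest power of two not exceeding $r^2/(32n\kappa)$. The coordinates of trial points are taken from the grid

$$\mathcal G=\{2^j(1+i\eta): i,j\in\mathbb Z,\ |j|\le7L,\ 0\le i<1/\eta\}.$$

The logarithm of its cardinality is $O(\ell)$.

By Rado's theorem [12], every finite nonempty set $\mathcal X\subset\mathbb R^n$ has a *centerpoint*. This is a point of its convex hull such that every closed half-space containing it contains at least a fraction $1/(n+1)$ of $\mathcal X$.

**Algorithm.** Start with $\mathcal X=\mathcal G^n$ and repeat the following outer iteration.

1. Let $\bar x$ be a centerpoint of $\mathcal X$, rounded down to the grid.
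2. Let $w=(y,u)$ be the unconstrained minimizer of the quadratic function $|b(w)|^2+r^24^{-L}|y|^2$. If $|b(w)|\ge r$, go to Step 7.
3. Let $t$ be the largest power of two with $t\le1$ and $t\,G^TS^{-1}G\le r^2$.
4. While $|b(w)|<r$ and $t<1$, perform an inner iteration:
   - let $\theta$ be the largest power of two with $\theta^4\delta\le1$ and $\theta t\le1$;
   - set $t:=\theta t$, recompute $p$, and set $w:=w+p$.
5. If $|b(w)|<r$, return the $y$-part of $w-J^{-1}G(w)$ and stop.
6. While $\|p\|>\eta/2$, set $w:=w+p$.
7. Put $a^0=b(w)/\max\{1,\|b(w)\|_\infty\}$ and $a=\eta(\lceil a^0/\eta\rceil+2e)$. Delete from $\mathcal X$ the points that violate the cut

$$a^T(x/\bar x-e)\ge4n\eta.\tag{4}$$

A *Newton step* consists of one evaluation of the functions, their gradients, and their Hessians at a point of $\mathcal P$, together with the solution of $O(1)$ linear systems of order at most $m+n$.

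## 4. Preliminary lemmas

Throughout this section the trial point is fixed. The lemmas have the following roles:

- Lemmas 4.1 and 4.2 give quadratic convergence of Newton's method, uniformly in $t$;
- Lemma 4.3 bounds the effect of an arbitrarily large update of $t$;
- Lemma 4.4 shows that the iterates stay near the auxiliary path;
- Lemma 4.5 shows that this path is almost stationary outside $O(n)$ places;
- Lemmas 4.6 and 4.7 treat the two outcomes of an outer iteration.

**Lemma 4.1.** *If $|b(w)|\le1$ and $\|h\|\le1$, then $w+h\in\Omega$ and*

$$|c^T(K(w+h)-K(w))d|\le\|h\|\,\|c\|\,\|d\|\qquad\text{for all }c,d,$$

*with norms taken at $w$. The same holds with $J$ in place of $K$ and the norm $\|d\|_S=(d^TSd)^{1/2}$.*

*Proof.* For the second statement read $t=1$ below. Put

$$|d|_Q^2=t\kappa^2d_y^TQd_y/\mu,\qquad |d|_x=\kappa|X^{-1}Bd|.$$

Every $x_i(w)/\bar x_i$ is within $1/\kappa$ of 1. So in both cases $|d|_Q\le\|d\|$, $\sqrt t\,|d|_x\le\|d\|$, and $|d|_x\le2\|d\|$. Therefore

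$$\rho:=|X^{-1}Bh|\le2\|h\|/\kappa\le1/(10(1+M)).$$

Hence $w+h\in\Omega$, and Assumption A applies along the segment. We bound the contributions of the three parts of $tJ$ as multiples of $\|h\|\|c\|\|d\|$.

Each Hessian changes by a factor within $1\pm M\rho$, and each $u_i$ by a factor within $1\pm\rho$. So the change in $Q$ lies between $\pm2(1+M)\rho Q$. It contributes at most $4(1+M)/\kappa$.

For the change $\Delta D$ in $D$ we have

$$|(\Delta D\,d_y)_i|\le2(d_y^T\nabla^2f_i(y)d_y)^{1/2}(h_y^T\nabla^2f_i(y)h_y)^{1/2}.$$

Since $|(c_u)_i|\le u_i|c|_x/\kappa$, the Cauchy–Schwarz inequality gives

$$(t\kappa^2/\mu)|c_u^T\Delta D\,d_y|\le2|c|_x|d|_Q|h|_Q/\kappa.$$

The two off-diagonal blocks thus contribute at most $8/\kappa$.

Each entry of $X^{-2}$ has relative change at most $3\rho$, which contributes at most $6/\kappa$. The total is $(18+4M)/\kappa\le1$. □

**Lemma 4.2.** *Let $|b(w)|\le1$ and $\lambda=\|p\|\le\frac12$. Then $G_t$ has a zero $\hat w$ with $\|\hat w-w\|\le2\lambda$. Moreover,*

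$$|d^TG_t(w+p)|\le\tfrac12\lambda^2\|d\|\qquad\text{for all }d,\tag{5}$$

*and the Newton direction at $w+p$ has norm at most $\lambda^2$, measured at $w+p$. The same holds for $G$, its Newton direction, and $\|\cdot\|_S$.*

*Proof.* For $\|h\|\le1$, write $G_t(w+h)=K(h-p)+g(h)$. Integrating Lemma 4.1 gives $|d^Tg(h)|\le\frac12\|h\|^2\|d\|$. Taking $h=p$ proves (5).

The map $h\mapsto p-K^{-1}g(h)$ sends the ball $\|h\|\le2\lambda$ into itself, since $\lambda+2\lambda^2\le2\lambda$. By Brouwer's theorem it has a fixed point $h$, and then $\hat w=w+h$ is a zero.

By Lemma 4.1, the norm at $w+p$ is at least $\sqrt{1-\lambda}$ times the norm at $w$. So (5) bounds the new Newton direction by $\lambda^2/(2\sqrt{1-\lambda})\le\lambda^2$. □

**Lemma 4.3.** *If $t$ is replaced by $\theta t$, with $\theta\ge1$, then the new Newton direction has norm at most $3\theta\delta$ in the new norm.*

*Proof.* Mark new quantities by a prime. From $G_{\theta t}=\theta G_t-(\theta-1)C^Tb$ we get

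$$p'=K'^{-1}K(\theta p+(\theta-1)v).$$

Also $K=K'/\theta+(1-1/\theta)C^TC$ and $\|d\|'\le\sqrt\theta\|d\|$. So (3) gives $\|K'^{-1}Kd\|'\le2\|d\|$. Hence $\|p'\|'\le2\theta(\|p\|+\|v\|)\le3\theta\delta$. □

Let $(t_j,w_j)$ be the state after $j$ inner iterations, with corresponding $p_j$, $v_j$, $\delta_j$, and $\theta_j$.

**Lemma 4.4.** *If $|b(w_j)|<r$, then $\delta_j\le3r$. If a further inner iteration is performed, then*

$$|b(w_{j+1})|\le\sqrt r,\qquad\|p_{j+1}\|\le9\delta_j^{3/2}\le r/4,$$

*and for every $t\in[t_j,t_{j+1}]$ the map $G_t$ has a zero at which $|b|\le\sqrt r$.*

*Proof.* Step 3 ensures $|t_0d^TG|\le r\|d\|$. So $\|p_0\|\le2r$ and $\|v_0\|\le r$, whence $\delta_0\le3r$.

Suppose $\delta_j\le3r$. For $t\in[t_j,t_{j+1}]$, Lemma 4.3 bounds the Newton direction at $w_j$ by $3\delta_j^{3/4}$. Lemma 4.2 then gives the zero and the bound on $p_{j+1}$. Both at this zero and at $w_{j+1}$ we have $|b|\le r+6(3r)^{3/4}\le\sqrt r$. Finally, if $|b(w_{j+1})|<r$, then $\delta_{j+1}\le r/4+r$ by (3). □

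**Lemma 4.5.** *Suppose that for every $\tau$ in a compact interval $\mathcal I\subset(-\infty,0]$ the map $G_{\exp\tau}$ has a zero $w(\tau)$ with $|b(w(\tau))|\le\sqrt r$. Let $\sigma(\tau)$ be the value of $\|v\|$ there. Then there is a set $Z\subset\mathcal I$ of $O(n)$ points, containing the endpoints, such that*

$$\sigma(\tau)\le121\sqrt r\,\exp(-\operatorname{dist}(\tau,Z)/9),\qquad\tau\in\mathcal I.$$

The proof is given in the Appendix.

**Lemma 4.6.** *Every $x$ with $x^*\le x\le(1+\eta)x^*$ satisfies the cut (4).*

*Proof.* Put $b^*=b(w^*)$. We first find a vector $\hat a$ with

$$\|\hat a\|_\infty\le1,\qquad\|\hat a-a^0\|_\infty\le\eta,\qquad\hat a^Tb^*\ge r^2/4.\tag{6}$$

Suppose Step 7 is reached from Step 2. The optimality condition in the direction $w^*-w$, together with $|y^*|\le2^L$, gives

$$b^Tb^*=|b|^2+r^24^{-L}(|y|^2-y^Ty^*)\ge|b|^2-r^2/4\ge\tfrac34|b|^2.$$

So $\hat a=a^0$ satisfies (6).

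Otherwise let $\hat w$ be the zero of the last $G_t$, and put $\hat a=b(\hat w)$. Step 4 ended with $|b(w)|\ge r$ and $\|p\|\le r/4$. So Lemmas 4.2 and 4.4 give $r/2\le|\hat a|\le\sqrt r$. In Step 6 the Newton directions decrease quadratically and $|b|$ stays below 1. Afterwards $|a^0-\hat a|\le\eta$. Finally, $tG(\hat w)=-C^T\hat a$, and monotonicity gives $G(\hat w)^T(\hat w-w^*)\ge0$. Hence $\hat a^Tb^*\ge|\hat a|^2$, which proves (6).

By (6), $\hat a+\eta e\le a\le\hat a+4\eta e$. For the given $x$ it follows that $a_ix_i\ge\hat a_ix_i+\eta x_i\ge\hat a_ix_i^*$. Therefore

$$a^T(x/\bar x-e)\ge\hat a^T(x^*/\bar x-e)-4n\eta\ge\frac{r^2}{4\kappa}-4n\eta\ge4n\eta.\qquad\square$$

**Lemma 4.7.** *A point $y$ returned in Step 5 lies in $\mathcal F'$ and satisfies $f_0(y)-z^*\le\epsilon$.*

*Proof.* At this stage $t=1$, $|b|<r$, and $\|p\|\le3r$. We have

$$-J^{-1}G=p+J^{-1}C^T(Cp+b),\qquad |Cd|\le2\|d\|_S.$$

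So $\|J^{-1}G\|_S\le11r$. Let $w^+=(y,u)$ be the new point. Lemma 4.2 gives $\|w^*-w^+\|_S\le33r\le1$ and $|d^TG(w^+)|\le\|d\|_S$ for all $d$.

First let $d$ have the single nonzero entry $u_i$, in the position of this multiplier. Then $\|d\|_S\le2\kappa$, so $|u_if_i(y)/\mu+1|\le2/\kappa$. Thus $-2\mu<u_if_i(y)<0$ for $i>k$. Since $w^+\in\Omega$, it follows that $y\in\mathcal F'$.

Next let $d=(y^*-y,0)$, so that $\|d\|_S\le1$. For $\mathcal L=f_0+\sum_{i>k}u_if_i$ we obtain

$$\frac1\mu\nabla\mathcal L(y)^T(y^*-y)\ge-1+\sum_{i=1}^k\Big(\frac{f_i(y^*)}{f_i(y)}-1\Big)\ge-(k+1).$$

By convexity,

$$f_0(y^*)\ge\mathcal L(y^*)\ge\mathcal L(y)-(k+1)\mu\ge f_0(y)-3n\mu.$$

Now (2) yields $f_0(y)-z^*\le4n\mu\le\epsilon$. □

## 5. Convergence analysis

We count outer iterations first and inner iterations next. All implied constants in this section are absolute.

**Theorem 5.1.** *Under Assumptions A and B, the algorithm stops after $O(n^2\ell)$ outer iterations.*

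*Proof.* The centerpoint $c$ satisfies $\bar x\le c\le(1+\eta)\bar x$, and $\|a\|_\infty\le2$. So $c$ lies in the half-space $a^T(x/\bar x-e)\le2n\eta$, all of which violates (4). Each cut therefore deletes at least a fraction $1/(n+1)$ of $\mathcal X$.

By Lemma 4.6, the point obtained by rounding $x^*$ up to the grid is never deleted. Since the initial set has $\exp(O(n\ell))$ elements, the theorem follows. □

**Theorem 5.2.** *Under Assumptions A and B, each outer iteration uses $O(n\ell)$ Newton steps.*

*Proof.* Step 6 takes $O(\ln\ln(1/\eta))$ steps by Lemma 4.2, so only Step 4 needs attention. Put $\tau_j=\ln t_j$.

We first bound $|\tau_0|$. Comparing the minimizer in Step 2 with the point $(0,u)$ gives $|y|\le2^{O(L)}$. When Step 3 is reached, all coordinates of $x(w)$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Each linear slack is monotone on the segment from $0$ to $y$. Integrating Assumption A along this segment bounds every Hessian on it by

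$$2^L\exp\Big(M\sum_{i=1}^k\Big|\ln\frac{f_i(y)}{f_i(0)}\Big|\Big)\le2^{O((1+M)nL)}.$$

A bound of the same form follows for $|G(w)|$. Also $S\succeq2^{-O(L)}I$. Hence $|\tau_0|=O((1+M)nL)$.

By Lemma 4.4, Lemma 4.5 applies to the interval traversed in Step 4. We compare $v_j$, for $j\ge1$, with the exact velocity $\hat v$ at $w(\tau_j)$. Using hats for quantities at that point, we have

$$K(v_j-\hat v)=C^T(b-\hat b)+(\hat K-K)\hat v.$$

By Lemmas 4.1 and 4.2, $\|w(\tau_j)-w_j\|\le2\|p_j\|$ and $\|\hat v\|\le2\sigma(\tau_j)\le1$, with norms at $w_j$. Hence $\|v_j\|\le2\sigma(\tau_j)+4\|p_j\|$. With Lemma 4.4 this gives

$$\delta_{j+1}\le2\sigma(\tau_{j+1})+45\delta_j^{3/2}.\tag{7}$$

Let $d_j=\operatorname{dist}(\tau_j,Z)$. We claim that $\delta_j\le\exp(-d_j/9)$. This holds for $j=0$, since $d_0=0$. Suppose it holds for $j$. By Lemma 4.5, the first term in (7) is at most $\frac12\exp(-d_{j+1}/9)$. For the second term, use $45\delta_j^{1/4}\le\frac12$, $\delta_j^{1/4}\le1/\theta_j$, and $d_{j+1}\le d_j+\ln\theta_j$. These give

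$$45\delta_j^{3/2}\le\frac{\delta_j}{2\theta_j}\le\tfrac12\exp(-d_{j+1}/9),$$

which proves the claim.

Unless $t_{j+1}=1$, we have $\theta_j>\frac12\delta_j^{-1/4}$. Since $\ln(1/\delta_j)\ge8$, it follows that

$$\tau_{j+1}-\tau_j\ge\tfrac18\ln(1/\delta_j)\ge\max\{1,d_j/72\}.$$

Consider an interval between consecutive points of $Z$. In its first half, the distance of $\tau_j$ from the left end grows geometrically. In its second half, the distance to the right end shrinks geometrically. As the steps have length at least 1, the interval contains $O(\ln(2+|\tau_0|))=O(\ell)$ iterates. There are $O(n)$ such intervals. □

Combining the two theorems with Lemma 4.7 gives the iteration bound.

**Theorem 5.3.** *Under Assumptions A and B, the algorithm finds $y\in\mathcal F'$ with $f_0(y)-z^*\le\epsilon$ in*

$$O\big(n^3\ln^2(n(1+M)L)\big)$$

*Newton steps.*

**Remark 1.** The dimension $m$ does not appear in the bound. For a fixed problem the bound is $O((\ln|\ln\epsilon|)^2)$. It improves on the bounds of [7] when the accuracy is high or $M$ is large, but its dependence on $n$ is worse.

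**Remark 2.** As with the method of centers of gravity, the theorem does not bound the running time. Step 1 uses only the previous cuts and needs no evaluations, but we know no way to carry it out in time polynomial in $n$ and $\ell$.

**Remark 3.** For fixed $n$, nested bisection can replace Step 1. Let $\mathcal X_j$ be the polyhedron of all $x\in\operatorname{conv}\mathcal G^n$ that satisfy the current cuts even after each of their last $n-j$ coordinates is multiplied by any factor in $[1,1+\eta]$. Call a list of $j$ grid values *cleared* if no point of $\mathcal X_j$ begins with it.

A list of length $n$ is cleared by using it as a trial point. To clear a list of length $j<n$, repeatedly clear its median uncleared extension by one grid value. By convexity this halves the number of uncleared extensions. When none is left, the list is cleared, since rounding up coordinate $j+1$ maps $\mathcal X_j$ into $\mathcal X_{j+1}$.

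The empty list is never cleared, by Lemma 4.6. So a solution is returned within $O(\ell)^n$ outer iterations. The uncleared extensions are found by linear programming in at most $n$ variables. For fixed $n$, the total number of arithmetic operations and evaluations is therefore polynomial in $m$ and $\ell$.

## 6. Lower bounds

In this section $\mathcal F$ is a fixed bounded region, given by linear or convex quadratic inequalities, with $\mathcal F'\ne\emptyset$. Let $y^0$ be its analytic center. Let $\mathcal C_M$ be the class of convex $C^2$ functions $f_0$ on $\mathcal F$ that satisfy (1) and have $|\nabla f_0(y^0)|\le1$ and $|\nabla^2f_0(y^0)|\le1$.

An *evaluation* returns the value, gradient, and Hessian of $f_0$ at a point of $\mathcal F$. Let $E(\epsilon)$ be the least number of evaluations with which some method finds an $\epsilon$-optimal point of $\mathcal F$ for every $f_0\in\mathcal C_M$.

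**Theorem 6.1.** *There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$ and all small $\epsilon$, with positive constants $c,c'$ that depend only on the constraints and on $M$.*

*(a) If $\mathcal F$ is a polyhedron, then $c\ln|\ln\epsilon|\le E(\epsilon)\le c'(\ln|\ln\epsilon|)^2$.*

*(b) Otherwise, $c|\ln\epsilon|\le E(\epsilon)\le c'|\ln\epsilon|$.*

*The lower bounds also hold for randomized methods that succeed with probability at least $\frac12$.*

*Proof of the upper bounds.* Put $\alpha_i=\nabla f_i^Th/(-f_i)$ and $\beta_i=h^T\nabla^2f_ih/(-f_i)$. Then $\|h\|_H^2=\sum(\alpha_i^2+\beta_i)$, and $y\pm h\in\mathcal F$ exactly when $|\alpha_i|+\beta_i/2\le1$ for all $i$. Consequently

$$\|h\|_H\le1\ \Longrightarrow\ y\pm h\in\mathcal F\ \Longrightarrow\ \|h\|_H\le\sqrt{2n}.\tag{8}$$

In case (a), describe $\mathcal F$ by linear inequalities and a redundant ball. By (8), $\|h\|_H\le\sqrt{2n}\|h\|_y$, where the latter norm belongs to the new description. So Theorem 5.3 applies with $\sqrt{2n}M$ in place of $M$.

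In case (b) we use [7, §5]. Under (1), the method given there needs $O((1+M)^2\sqrt n|\ln\epsilon|)$ iterations from an approximately centered start with gap at most $1/\epsilon$. The point $y^0$ is such a start for a sufficiently loose objective bound. With the explicit steplength in the proof of [7, Lemma 4.4], each iteration takes one evaluation. □

Both lower bounds rest on the following lemma.

**Lemma 6.2.** *Suppose that each string of $N$ bits determines an objective and closed sets $\mathcal K_1\supset\dots\supset\mathcal K_N$ with these properties:*

- *$\mathcal K_j$, and the objective on $\mathcal F\setminus\mathcal K_j$, depend only on the first $j$ bits;*
- *for given first $j-1$ bits, the two possible sets $\mathcal K_j$ are disjoint;*
- *no point outside $\mathcal K_N$ is $\epsilon$-optimal.*

*Then a method with success probability at least $\frac12$ needs at least $N/4-1$ evaluations.*

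*Proof.* Choose the bits uniformly at random, and treat the output as a final query. At each query, reveal further bits until the query point lies outside a known set $\mathcal K_j$ or all bits are known. The revealed bits determine the answer.

Each new bit ends this process with probability at least $\frac12$, so a query reveals at most two bits in expectation. Success requires that all $N$ bits be revealed. By Markov's inequality, $q$ evaluations give success probability at most $2(q+1)/N$. □

Fix a smooth function $\chi$ that equals 1 on $(-\infty,\frac13]$ and 0 on $[\frac23,\infty)$. Let $a>0$ be a small absolute constant. In each construction, the bits select points $c_0,\dots,c_N$, with associated functions $\varphi_j$. For given radii $r_j$ we put

$$\mathcal K_j=\{y\in\mathcal F:\varphi_j(y)\le r_j^2\},\qquad \psi=\varphi_0+\sum_{j<N}\chi(\varphi_j/r_j^2)(\varphi_{j+1}-\varphi_j).\tag{9}$$

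We shall have $\varphi_j\le r_j^2/4$ on $\mathcal K_{j+1}$. The sets are then nested, and $\psi=\varphi_N$ on $\mathcal K_N$. Outside $\mathcal K_j$, the function $\psi$ depends only on $c_0,\dots,c_j$.

*Proof of the lower bound in* (a). Let $\xi$ be an affine function mapping $\mathcal F$ onto $[-1,1]$. By (8), $|\nabla\xi^Th|\le\|h\|_H$. Take

$$c_0=0,\quad r_0=1,\quad c_{j+1}-c_j\in\{0,ar_j^2\},\quad r_{j+1}=ar_j^2/3,\quad\varphi_j=(\xi-c_j)^2.$$

The two choices of $\mathcal K_{j+1}$ are disjoint, and on both $|\xi-c_j|\le r_j/2$.

As a function of $\xi$, the $j$th term of the sum in (9) has second derivative $O(ar_j)$ and third derivative $O(a)$. At each point at most one term fails to be locally affine. So $\psi''=2+O(a)$ and $\psi'''=O(a)$, and a fixed multiple of $\psi$ belongs to $\mathcal C_M$.

The minimum of $\psi$ is 0, and $\psi\ge r_N^2/2$ outside $\mathcal K_N$. Since $r_N\ge(a/3)^{2^N}$, Lemma 6.2 applies with $N$ of order $\ln|\ln\epsilon|$. □

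This is a one-dimensional form of a known type of bound; compare [2]. The next construction uses the curvature of the boundary to hide one bit at every scale.

*Proof of the lower bound in* (b). *A curved piece of the boundary.* The closed sets $\mathcal F\cap\{f_i=0\}$ cover $\partial\mathcal F$. Those with nonempty interior in $\partial\mathcal F$ already cover it, because finitely many nowhere dense sets cannot cover a nonempty open set. So the corresponding constraints alone define $\mathcal F$.

Near such an interior point, $\partial\mathcal F$ coincides with the smooth surface $f_i=0$. If the form $\nabla^2f_i$ vanishes on the tangent space there, then $f_i$ depends on a single linear form and defines a half-space or a slab. Since $\mathcal F$ is not a polyhedron, this fails for some $i$.

For this $i$, write $s=-f_i$, $A=\nabla^2f_i$, and $|h|_A^2=h^TAh$. There is a compact connected set $\Gamma\subset\mathcal F\cap\{s=0\}$ of positive diameter in $|\cdot|_A$. Scaling $f_i$, which does not change $H$, we may take this diameter to be at least 2.

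*The objectives.* Put $r_j=(a/3)^j$ and fix $c_0\in\Gamma$. Let $c_{j+1}$ be either $c_j$ or a chosen point of $\Gamma$ at $A$-distance $ar_j$ from $c_j$. Define

$$\varphi_j(y)=s(y)+|y-c_j|_A^2.$$

On $\mathcal F$ we have $\sqrt{\varphi_j}\ge|y-c_j|_A$ and $|\sqrt{\varphi_i}-\sqrt{\varphi_j}|\le|c_i-c_j|_A$. So the two choices of $\mathcal K_{j+1}$ are disjoint, and on both $\sqrt{\varphi_j}\le r_j/2$. We take $f_0=\psi^2$, with $\psi$ from (9).

*Derivative estimates.* Write $\varphi=\varphi_N$. Its Hessian is $A$. For $y\in\mathcal F'$ define the seminorm

$$\nu(v)^2=(\nabla\varphi^Tv/\varphi)^2+|v|_A^2/\varphi.$$

With the affine functions $\lambda_j=\varphi_{j+1}-\varphi_j$ we have

$$\varphi-\psi=\sum_{j<N}\big(1-\chi(\varphi_j/r_j^2)\big)\lambda_j.$$

The $j$th term vanishes near $y$ unless $\varphi_j(y)\ge r_j^2/3$. In that case $\sqrt\varphi\ge r_j/2$, because $|c_N-c_j|_A\le2ar_j$. Moreover,

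$$|\lambda_j|=O(ar_j\sqrt\varphi),\qquad|\nabla\lambda_j^Tv|\le2ar_j\sqrt\varphi\,\nu(v).$$

Where the cutoff is not locally constant, we also have $\varphi\le r_j^2$. There the first two derivatives of $\varphi_j/r_j^2$ are $O(1)$ with respect to $\nu$, and the third vanishes. Summing the geometric series over the $j$ with $r_j\le2\sqrt\varphi$ gives

$$|\nabla^q(\psi-\varphi)[v_1,\dots,v_q]|\le O(a)\,\varphi\,\nu(v_1)\cdots\nu(v_q),\qquad0\le q\le3.$$

The same inequalities hold for $\varphi$ itself, with 1 in place of $O(a)$. Also $v^T\nabla^2(\varphi^2)v=2\varphi^2\nu(v)^2$. For small $a$, the product rule therefore gives $f_0\ge\varphi^2/4$ and

$$\varphi^2\nu(v)^2\le v^T\nabla^2f_0\,v\le3\varphi^2\nu(v)^2,\qquad|\nabla^3f_0[h,v,v]|\le O(1)\,\nu(h)\,\varphi^2\nu(v)^2.\tag{10}$$

In particular $f_0$ is convex on $\mathcal F$.

*The Relative Lipschitz Condition.* We have $\|h\|_H^2\ge(\nabla s^Th/s)^2+|h|_A^2/s$. Also $s\le\varphi$ and $|y-c_N|_A\le\sqrt\varphi$. Together these give $\nu(h)\le3\|h\|_H$.

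The function $\varphi+s$ is affine, and on $\mathcal F$ it lies between $\varphi$ and $2\varphi$. Hence, for $y+h\in\mathcal F'$,

$$\varphi(y+h)\le(2+4\|h\|_H)\varphi(y).$$

Further, $\nabla\varphi(y+h)=\nabla\varphi(y)+Ah$ and $|h|_A^2\le2\varphi(y+h)+2\varphi(y)$. It follows that

$$\big[\varphi^2\nu(v)^2\big]_{y+h}\le(14+20\|h\|_H)\big[\varphi^2\nu(v)^2\big]_y.\tag{11}$$

If $\|h\|_H\ge\frac1{12}$, then (10) and (11) give (1) with an absolute constant.

If $\|h\|_H<\frac1{12}$, then $\nu(h)\le\frac14$, so $\varphi\ge\frac34\varphi(y)$ on the segment from $y$ to $y+h$. By (11), both $\nu(h)$ and $\varphi^2\nu(v)^2$ are at most constant multiples of their values at $y$ along this segment. Integrating the last inequality in (10) again gives (1).

Thus a fixed multiple of $f_0$ belongs to $\mathcal C_M$. We have $f_0(c_N)=0$, and $f_0\ge r_N^4/4$ outside $\mathcal K_N$. So Lemma 6.2 applies with $N$ of order $|\ln\epsilon|$. □

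**Remark 4.** We have not determined whether the square in Theorem 6.1(a) is necessary.

## Appendix: Proof of Lemma 4.5

A dot denotes differentiation with respect to $\tau=\ln t$. By the implicit function theorem, $w(\tau)$ is continuously differentiable. Differentiating $tG+C^Tb=0$ gives $\dot w=v$. By (3), $\sigma\le\sqrt r$.

By Lemma 4.1, $K$ is Lipschitz along the path, and almost everywhere

$$\dot K=K-C^TC+N,\qquad|c^TNd|\le\sigma\|c\|\|d\|.$$

All differential relations below hold almost everywhere. Put $T=K^{-1}C^TC$ and $V=K^{-1}N$. In the operator norm induced by $\|\cdot\|$ we have $\|T\|\le1$ and $\|V\|\le\sigma$. Differentiating $Kv=C^Tb$ and $KT=C^TC$ gives

$$\dot v=(2T-I-V)v,\qquad\dot T=-(T-T^2)-VT.\tag{12}$$

The norm itself changes according to

$$-\sigma\|d\|^2\le d^T\dot Kd\le(1+\sigma)\|d\|^2.\tag{13}$$

In particular, $|\dot\sigma|\le5\sigma$.

*The distance of $T$ from a projection.* Put $\omega=\|T-T^2\|$ and $\gamma=\operatorname{tr}(T-T^2)$. We claim that

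$$\omega^4\le4\gamma.\tag{14}$$

Let $R=CK^{-1}C^T$, an $n\times n$ matrix. For $a\in\mathbb R^n$,

$$a^TRa=\|K^{-1}C^Ta\|^2\ge|Ra|^2.$$

Hence $W=\frac12(R+R^T)-R^TR$ is positive semidefinite. It also follows that $R$, $I-R$, and $I-2R$ have spectral norm at most 1. With $Y=\frac12(R-R^T)$ we have

$$R-R^2=W+Y(I-2R),\qquad\gamma=\operatorname{tr}(R-R^2)=\operatorname{tr}W+2\operatorname{tr}(Y^TY).$$

So $\gamma\ge0$ and $|R-R^2|\le\min\{1,\gamma+\sqrt\gamma\}\le2\sqrt\gamma$.

Now $T-T^2=K^{-1}C^T(I-R)C$. For $\|d\|\le1$ and $a=(I-R)Cd$, we obtain

$$\|(T-T^2)d\|^2=a^TRa=a^T(R-R^2)Cd\le2\sqrt\gamma.$$

This proves (14).

*A growing and a decaying component.* Split $v$ into $v_+=Tv$ and $v_-=v-Tv$. By (12),

$$\dot v_+=v_+-3(T-T^2)v-(VT+TV)v,$$

$$\dot v_-=-v_-+3(T-T^2)v+(VT+TV-V)v.$$

Using (13), we get

$$\frac d{d\tau}\|v_+\|\ge\|v_+\|-3\omega\sigma-3\sigma^2,\qquad\frac d{d\tau}\|v_-\|\le-\tfrac12\|v_-\|+3\omega\sigma+4\sigma^2.$$

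The Lipschitz function $g=\|v_+\|-\|v_-\|$ therefore satisfies $|g|\le\sigma$ and $\dot g\ge(\frac12-6\omega-7\sigma)\sigma$.

Put $c_1=24\cdot48^3$. Separating the cases $\omega\le\frac1{48}$ and $\omega>\frac1{48}$, we obtain $6\omega\le\frac18+c_1\gamma$ from (14). Also $7\sigma\le\frac18$. Integration over any $[\alpha,\beta]\subset\mathcal I$ yields

$$\frac14\int_\alpha^\beta\sigma\le\sigma(\alpha)+\sigma(\beta)+c_1\int_\alpha^\beta\gamma\sigma.\tag{15}$$

*The integral of $\gamma$.* We have $\operatorname{tr}T=\operatorname{tr}R\in[0,n]$. The operator $VT$ has rank at most $n$ and norm at most $\sigma$, so $|\operatorname{tr}VT|\le n\sigma$. Taking traces in (12), integrating, and then using (15), we find

$$\int_{\mathcal I}\gamma\le n+n\int_{\mathcal I}\sigma\le n+8n\sqrt r+4c_1n\sqrt r\int_{\mathcal I}\gamma.$$

Since $n\sqrt r=\sqrt{c_0}$ is small, it follows that $\int_{\mathcal I}\gamma\le2n+2$.

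*Exponential decay.* Divide $\mathcal I$ into $O(n)$ intervals, on each of which $\int\gamma\le1/(40c_1)$. Let $Z$ be the set of their endpoints.

If $[\alpha,\beta]$ lies in one of these intervals, then $\max_{[\alpha,\beta]}\sigma\le\sigma(\alpha)+5\int_\alpha^\beta\sigma$. Substituting this into (15) gives

$$\int_\alpha^\beta\sigma\le9(\sigma(\alpha)+\sigma(\beta)).\tag{16}$$

Let $d=\operatorname{dist}(\tau,Z)$. If $d<1$, the assertion follows from $\sigma\le\sqrt r$. Otherwise put $\Phi(h)=\int_{\tau-h}^{\tau+h}\sigma$ for $1\le h\le d$. By (16), $\Phi\le9\Phi'$ and $\Phi(d)\le18\sqrt r$. Hence

$$\Phi(1)\le18\sqrt r\exp(-(d-1)/9).$$

Finally, $|\dot\sigma|\le5\sigma$ gives $\sigma(\tau)\le\frac12\Phi(1)+5\Phi(1)\le121\sqrt r\exp(-d/9)$. □
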